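\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\supp}{supp}

\title{The Optimal Time-Scale Separation of Deterministic Extremum Seeking Is Set by the Smoothness of the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-free extremum seeking controller (ESC) stays close to its model-based counterpart once its dither is fast enough. We determine how fast is necessary. Consider a static $C^r$ cost and a smooth, softly started model-based ESC that uses derivatives up to order $p\le r-2$. We first show that a sinusoidal dither of rate $\omega$, standard demodulation, and a linear filter keep the applied input within $O(\omega^{-r/(p+1)})$ of the model-based trajectory. This holds on finite horizons, and for all time if the model-based ESC is globally asymptotically and locally exponentially stable. First-order averaging gives only $O(\omega^{-1/(p+1)})$. We then show that no deterministic controller with sampling rate $\omega$ has a better worst-case order, and that the same design is also optimal in actuator effort and in noise tolerance. These lower bounds need a nondegeneracy condition, which we verify for the gradient ESC in two or more dimensions and for the Newton ESC on costs with positive definite Hessian along curved trajectories. For analytic costs and analytic ESCs, a different, digital controller has finite-horizon error $e^{-c\omega}$, which is optimal up to the value of $c$ for the gradient ESC. Thus the gap between the time scales cannot be closed, but for accuracy $\eps$ it can be as small as $\log(1/\eps)$.
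\end{abstract}

\section{Introduction}

An extremum seeking controller (ESC) minimizes an unknown cost $J$ in real time from measurements of $J$ at the applied input $\theta$. It is usually designed to imitate a \emph{model-based} ESC, such as the gradient flow or a Newton flow, which has access to the derivatives of $J$. The \emph{model-free} ESC recovers these derivatives with a dither of small amplitude $a$ and high rate $\omega$. Stability theory, from \cite{kw,tnm} to the frameworks of \cite{ntmm,mnk}, rests on the two systems being close when the dither is much faster than the seeking.

McNamee, Nili Ahmadabadi, and Krsti\'c \cite{mnk} proved that global asymptotic stability (GAS) of the model-based ESC implies semiglobal practical stability of the model-free one. Their motivation is speed. Hardware caps the dither rate, so each gap between time scales slows the seeking, and for this reason they remove the filter time scale used in \cite{ntmm}. Their theorem is qualitative, and it leaves open the question behind it. How large must the remaining gap be, and could a better controller remove it too?

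We answer this question with accuracy measured by the distance between the applied input and the model-based trajectory $\vartheta(t)$. The answer has a simple explanation. For a $C^r$ cost, the slow signal $J(\vartheta(t))$ can have content of size $\omega^{-r}$ at the dither rate, and this content looks exactly like a response to the dither. Demodulating a $p$th derivative amplifies it by $a^{-p}$, while the dither itself displaces the input by $a$. The sum $a+a^{-p}\omega^{-r}$ is smallest at order $\omega^{-r/(p+1)}$. We prove that this error is unavoidable and that all other errors can be brought down to the same order. The difficulty in the second claim is that the optimal dither is far slower than the seeking motion ($a\omega\to0$). Averaging does not apply in that regime, and the demodulator feeds the motion of the estimate back to itself with the large gain $(a^p\omega)^{-1}$.

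\emph{Relation to prior work:} Closeness of trajectories is the standard route to practical stability \cite{ma}. First-order averaging of the designs in \cite{gkn,mnk} gives an error of order $a+(a^p\omega)^{-1}$, and the Lie bracket ESC of \cite{dsej} has error of order $\omega^{-1/2}$. Bousquet and Slotine \cite{bs} posed the problem of maximizing the seeking speed subject to a bound on the distance from the ideal flow, and they tuned several fixed architectures for it. Compensators \cite{k00}, second-order filters \cite{lm}, and estimators that use the nominal motion \cite{hj} improve particular loops, and unboundedly growing frequencies give asymptotically perfect tracking \cite{ydk}. We know of no earlier lower bound over all controllers, nor of a design attaining the orders found here.

Our architecture is the demodulate-and-filter scheme of \cite{ntmm}, with the demodulators of \cite{jk}. What is new is the filter, the scaling, and the analysis. Kernels with vanishing moments are standard in noisy zeroth-order optimization \cite{pt,alt}, and the use of indistinguishable problem instances is standard in information-based complexity \cite{tww}, including for differential equations \cite{kac}. In those settings a query may be placed anywhere. In extremum seeking every query is also the current input, so it must itself follow the trajectory, and this constraint produces the exponent $r/(p+1)$. Exponentially small errors for analytic data are familiar from averaging \cite{nei}, and interpolating interleaved readings to a common time is a known way to remove drift in metrology \cite{ss}.

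\emph{Main Contribution:} Let $p$ be the highest derivative order used by the model-based ESC, and let $r\ge p+2$. For deterministic controllers on static $C^r$ costs, accuracy $\eps$ is attained with a time-scale ratio of order $\eps^{-(p+1)/r}$ (Theorem~\ref{thm:upper}). Under a nondegeneracy condition, no smaller order is possible (Theorem~\ref{thm:lower}). When the sensor drifts, the same law with $p=1$ gives the smallest possible radius of practical stability, already for quadratic costs (Corollary~\ref{cor:drift}). For analytic data and finite horizons the ratio $\log(1/\eps)$ suffices, and the gradient ESC needs it (Theorem~\ref{thm:analytic}).

\emph{Notation:} $\norm{\cdot}$ is the Euclidean norm, and $\norm{\cdot}_{C^r}$ is the supremum of all derivatives of order at most $r$. Greek letters $\alpha,\beta$ used as indices are multi-indices. The positive constants $C$ and $c$ may change from line to line, and they never depend on $\omega$.

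\section{Extremum Seekers}

\subsection{The Model-Based ESC}

Let $J:\R^n\to\R$, fix $p\ge1$, and write $\D J=(\partial^\alpha J)_{1\le|\alpha|\le p}$. The state $z\in\R^{n'}$ consists of the parameter $\vartheta=Ez\in\R^n$, which is its first $n$ entries, and possibly auxiliary states. A model-based ESC is a vector field
\[
h_J(z)=H\big(z,\D J(Ez)\big)
\]
with a known map $H$. The gradient-based ESC (GESC) $\dot\vartheta=-k\nabla J(\vartheta)$ has $p=1$. The Newton-based ESC (NESC) \cite{gkn},
\[
\dot\vartheta=-k\Pi\nabla J(\vartheta),\qquad
\dot\Pi=\omega_l\big(\Pi-\Pi\,\nabla^2J(\vartheta)\,\Pi\big),
\]
has $p=2$. The gains $k,\omega_l>0$ are fixed, so the rate $\omega$ below is also the ratio of the fast and slow time scales.

A physical input cannot change velocity instantly, so we start the system softly. Fix $\chi\in C^\infty(\R,[0,1])$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. The reference trajectory is
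\begin{equation}\label{eq:mb}
\dot z=\chi(t)\,h_J(z),\qquad z(t)=x_0\ \text{ for } t\le0 .
\end{equation}
For $t\ge1$ this is a time shift of the usual solution. We write $\theta_0=Ex_0$. Model-free controllers are switched on at $t=-1$.

\subsection{The Filtered Model-Free ESC}

The input and the measurement are
\begin{equation}\label{eq:io}
\theta(t)=\hat\theta(t)+a\,s(\omega t),\qquad \hat\theta=E\hat x,\qquad y(t)=J(\theta(t))+b(t)+w(t),
\end{equation}
where $b$ is a sensor drift and $w$ is a measurable noise.

\begin{asmp}\label{as:design}
The map $H$ is $C^\infty$, and $r\ge p+2$ is an integer. The dither $s$, with $\norm{s}\le1$, and the demodulators $m_\alpha$ are finite sums of sinusoids and constants, and
\begin{equation}\label{eq:demod}
\lim_{T\to\infty}\frac1T\int_0^T m_\alpha(\tau)\frac{s(\tau)^\beta}{\beta!}\,d\tau=\delta_{\alpha\beta},
\qquad 1\le|\alpha|\le p,\quad 0\le|\beta|\le p .
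\end{equation}
For a constant $L$, we have $\norm{b}_{C^r(\R)}\le L$ and $|w|\le L\omega^{-r}$.
\end{asmp}

The frequencies need not be commensurate. Demodulators satisfying \eqref{eq:demod} exist whenever the monomials $s^\beta$ are linearly independent, by inverting their Gram matrix \cite{jk}. One example is $s_i(\tau)=n^{-1/2}\sin((p+1)^{i-1}\tau)$, whose monomials of degree at most $p$ have distinct top frequencies.

We tie all parameters to $\omega$ by
\begin{equation}\label{eq:tuning}
a=\eps:=\omega^{-r/(p+1)},\qquad
\lambda:=\eps^{-1/(r-p)}=\omega^{\gamma},\qquad
\gamma=\frac{r}{(p+1)(r-p)} .
\end{equation}
Since $r>p+1$, we have $\gamma<1$ and $a\omega\to0$. Fix an integer $q\ge r/(1-\gamma)$, so that $(\lambda/\omega)^q\le\omega^{-r}$. Let $K$ be the causal impulse response of the transfer function
\begin{equation}\label{eq:filter}
\frac{1}{(1+\mathsf s)^{Q}}\sum_{i=0}^{r-1}\binom{Q}{i}\mathsf s^i,\qquad Q=q+r+1 .
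\end{equation}
This function equals $1+O(\mathsf s^r)$ at the origin and has relative degree $q+2$. Hence $K\in C^q(\R)$, $K$ vanishes on $(-\infty,0]$, its derivatives decay exponentially, and
\begin{equation}\label{eq:moments}
\int K\,dt=1,\qquad \int t^iK\,dt=0\quad(1\le i<r).
\end{equation}
Put $K_\lambda(t)=\lambda K(\lambda t)$ and $\chi_1(t)=\chi(t+1)$. The \emph{filtered ESC} is \eqref{eq:io} together with
\begin{equation}\label{eq:mf}
\begin{gathered}
v_\alpha(t)=\int K_\lambda(t-u)\,\chi_1(u)\,\frac{m_\alpha(\omega u)}{a^{|\alpha|}}\,y(u)\,d\mu(u),\qquad \hat d=K_\lambda*v,\\
\frac{d}{dt}\hat x=\chi(t)\,H(\hat x,\hat d),\qquad \hat x(t)=x_0\ \text{ for }t\le0 .
\end{gathered}
\end{equation}
That is, the demodulated output passes twice through a finite-dimensional linear filter that starts at rest.

Two choices of $\mu$ are allowed. For continuous measurement, $\mu$ is Lebesgue measure. For sampled measurement, $\mu$ puts mass $t_s=2\pi/(\Lambda\omega)$ at each multiple of $t_s$, where the constant $\Lambda$ exceeds twice every frequency in the products $m_\alpha s^\beta$ of \eqref{eq:demod}. In both cases the closed loop has unique maximal solutions.

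\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:design} hold, and consider \eqref{eq:io}--\eqref{eq:mf} with either choice of $\mu$.
\begin{enumerate}
\item Fix $T>0$ and a closed ball $B\subset\R^{n'}$. There are $C$ and $\omega^*$ with the following property. Suppose that $J$ is $C^r$ with norm at most $L$ on the unit neighborhood of $EB$, and that $z$ stays in $B$, at distance at least $1$ from its boundary, up to time $T$. Then for $\omega\ge\omega^*$ and $t\in[-1,T]$,
\begin{equation}\label{eq:main}
\norm{\hat x-z}\le C\eps,\qquad
\big\Vert\theta^{(j)}-\vartheta^{(j)}\big\Vert\le C\eps\,\omega^j\ \ (0\le j\le r-p+1),\qquad
\big\Vert\theta^{(r)}\big\Vert\le C\eps^{-p}.
\end{equation}
\item Suppose that $J\in C^r(\R^n)$ and that $h_J$ is GAS at $x^*$. There is $\beta\in\mathcal{KL}$ such that, for all $c_1,c_2>0$ and all $\omega\ge\omega^*(c_1,c_2)$,
\[
\norm{x_0-x^*}\le c_1\implies\norm{\hat x(t)-x^*}\le\beta(\norm{x_0-x^*},t)+c_2\quad\forall t\ge0 .
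\]
\item Suppose in addition that the Jacobian of $h_J$ at $x^*$ is Hurwitz. For each $c_1$ there are $C$ and $\omega^*$ such that \eqref{eq:main} holds for all $t\ge-1$ whenever $\norm{x_0-x^*}\le c_1$ and $\omega\ge\omega^*$.
\end{enumerate}
\end{thm}

By \eqref{eq:main}, the applied input, dither included, converges to the model-based input in $C^j$ for every $j<r/(p+1)$. Its velocity always converges. For the GESC with $r\ge5$, so does its acceleration.

\subsection{Arbitrary Model-Free Controllers}

A \emph{controller} is any deterministic rule that chooses the input, and the times of measurement, from earlier measurements. It may have unlimited memory, and it may know everything about the problem except $J$. We use only one property: a closed-loop run is still a run after any change of the problem that leaves its measured values unchanged.

A controller has \emph{accuracy $\eps$} on a class of costs if $\norm{\theta-\vartheta}\le\eps$ on $[-1,T]$ for every run with every cost in the class. We consider three hardware limits, one at a time.
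\begin{itemize}
\item[(S)] \emph{Sampling:} $y=J(\theta)$ is measured at times at least $1/\omega$ apart, where $\omega\ge1$.
\item[(A)] \emph{Actuation:} $y=J(\theta)$ is measured continuously, but $\theta\in C^r$ and $\Vert\theta^{(r)}\Vert\le U$, where $U\ge1$.
\item[(N)] \emph{Noise:} $y=J(\theta)+w$ is measured continuously, with an unknown $|w|\le\delta\le1$.
\end{itemize}

A lower bound must assume that the $p$th derivatives matter. Fix a nominal cost $J_0\in C^\infty(\R^n)$ whose reference trajectory exists up to time $T$, and let $\vartheta_0$ be its parameter component.

\begin{asmp}\label{as:nd}
There are an open interval $I$ with closure in $(0,T)$, an open set $\mathcal U\subset\R^n$, smooth functions $\sigma,\zeta:\mathcal U\to\R$, and $\psi\in C_c^\infty(\mathcal U)$ such that the following hold.
\begin{enumerate}
\item For $t\le T$, we have $\vartheta_0(t)\in\mathcal U$ if and only if $t\in I$. On $I$, we have $\sigma(\vartheta_0(t))=t$ and $\zeta(\vartheta_0(t))=0$.
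\item Let $\vartheta_\kappa$ be the reference parameter trajectory for the cost $J_0+\kappa\psi\zeta^p$. Then $\partial_\kappa\vartheta_\kappa|_{\kappa=0}$ is not identically zero on $[0,T]$.
\end{enumerate}
\end{asmp}

In words, the motion responds to a $p$th derivative taken across the trajectory. The standard ESCs have this property.

\begin{prop}\label{prop:nd}
Let $n\ge2$ and $\nabla J_0(\theta_0)\ne0$. Then Assumption~\ref{as:nd} holds for the GESC. It holds for the NESC if, in addition, $\nabla^2J_0\succ0$, $\Pi(0)\succ0$, and $\vartheta_0([0,T])$ is not contained in a line.
\end{prop}

\begin{proof}
For the NESC, $P=\Pi^{-1}$ satisfies
\begin{equation}\label{eq:P}
\dot P=\chi\,\omega_l\big(\nabla^2J(\vartheta)-P\big),\qquad P\dot\vartheta=-k\chi\nabla J(\vartheta),
\end{equation}
so $P$ stays positive definite for $J=J_0$. For both ESCs, uniqueness of solutions shows that $\vartheta_0$ meets no critical point. Hence $g=J_0\circ\vartheta_0$ has a negative derivative on $(0,T]$.

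Choose $t_1\in(0,T)$ and a vector $e\ne0$ orthogonal to $\dot\vartheta_0(t_1)$. For the NESC the velocities are not all parallel, so we can also arrange that $e\cdot\dot\vartheta_0(t_2)\ne0$ for some $t_2\in(t_1,T)$. Take a small interval $I\ni t_1$ and set
\[
\mathcal U=J_0^{-1}(g(I)),\qquad \sigma=g^{-1}\circ J_0,\qquad \zeta(\theta)=e\cdot\big(\theta-\vartheta_0(\sigma(\theta))\big).
\]
Take $\psi\ge0$ with $\psi(\vartheta_0(t_1))>0$. The first condition holds, and $\nabla\zeta(\vartheta_0(t_1))=e$.

Suppose that the second condition fails. For the GESC, differentiating its equation in $\kappa$ gives $\chi\psi\nabla\zeta=0$ along $\vartheta_0$, which is false at $t_1$. For the NESC, \eqref{eq:P} shows that $W=\partial_\kappa P|_{\kappa=0}$ satisfies
\[
\dot W=\chi\,\omega_l\big(2\psi\nabla\zeta\nabla\zeta^\top-W\big),\qquad W(0)=0,\qquad W\dot\vartheta_0=0 .
\]
By the first two relations, $\dot\vartheta_0(t_2)^\top W(t_2)\dot\vartheta_0(t_2)$ is the integral over $u\in(0,t_2)$ of a positive weight times $\psi\,(\nabla\zeta\cdot\dot\vartheta_0(t_2))^2$, evaluated at $\vartheta_0(u)$. The integrand is nonnegative, and it is positive at $u=t_1$. This contradicts the third relation.
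\end{proof}

Let $\mathcal J=\{J_0+F:\norm{F}_{C^r(\R^n)}\le\eta\}$, where $\eta>0$ is small enough that all reference trajectories stay in one ball up to time $T$. If $J_0$ is strongly convex and $\eta$ is small, every cost in $\mathcal J$ is strongly convex.

\begin{thm}\label{thm:lower}
Let $H$ be $C^\infty$, let $r\ge p+1$, and let Assumption~\ref{as:nd} hold. There is $c>0$ such that every controller with accuracy $\eps$ on $\mathcal J$ satisfies
\[
\eps\ge c\,\omega^{-r/(p+1)}\ \text{ under (S)},\qquad
\eps\ge c\,U^{-1/p}\ \text{ under (A)},\qquad
\eps\ge c\,\delta^{1/(p+1)}\ \text{ under (N)}.
\]
\end{thm}

For $r\ge p+2$, the sampled filtered ESC attains all three bounds simultaneously, up to constants. By Theorem~\ref{thm:upper}, it has accuracy $C\eps$ with sampling rate $O(\eps^{-(p+1)/r})$, with $U=O(\eps^{-p})$, and with $\delta=\eps^{p+1}$.

Theorem~\ref{thm:lower} concerns the whole transient. It does not bound the final distance from the minimizer of an exactly measured static cost, since the controller may stop and measure at leisure. Once the sensor drifts, stopping no longer helps.

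\begin{cor}\label{cor:drift}
Let $r\ge3$, let $J(\theta)=\frac12\norm{\theta-\theta^*}^2$ with $\norm{\theta^*}\le1$ unknown, and let $y=J(\theta)+b(t)$ with $\norm{b}_{C^r(\R)}\le1$ unknown. Suppose that a controller samples at times at least $1/\omega$ apart, with $\omega\ge1$, and that for some $\beta\in\mathcal{KL}$ it always achieves
\[
\norm{\theta(t)-\theta^*}\le\beta\big(\norm{\theta^*},\max\{t,0\}\big)+c_2\qquad\forall t\ge-1 .
\]
Then $c_2\ge c\,\omega^{-r/2}$. For large $\omega$, a filtered GESC with that sampling rate, started at the origin, achieves $c_2=C\omega^{-r/2}$.
\end{cor}

\subsection{Analytic Costs}

In this subsection the reference is $\dot z=h_J(z)$, $z(0)=x_0$, without the soft start. Accuracy is measured on $[0,T]$, and the interval $[-1,0)$ is used for calibration. Fix a closed ball $B$, constants $L,\varrho>0$, and the complex $\varrho$-neighborhood $\Omega$ of $EB$. Let $\mathcal A$ be the class of real costs that extend holomorphically to $\Omega$ with $|J|\le L$, and for which $z$ stays in $B$, at distance at least $1$ from its boundary, up to time $T$.

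\begin{thm}\label{thm:analytic}
Let $H$ be real analytic.
\begin{enumerate}
\item There is $c>0$ such that, for all large $\omega$, some controller satisfying (S) has accuracy $e^{-c\omega}$ on $\mathcal A$.
\item Consider the GESC. Suppose that $\nabla J_0(\theta_0)\neq0$ and that, for some $\eta>0$, the class $\mathcal A$ contains $J_0+F$ for every real polynomial $F$ with $|F|\le\eta$ on $\Omega$. Then every controller satisfying (S) has accuracy no better than $e^{-C\omega}$ on $\mathcal A$.
\end{enumerate}
\end{thm}

\begin{rem}
The controller in Theorem~\ref{thm:analytic} is not \eqref{eq:mf}. It is digital, its input is piecewise continuous, and we do not charge for its computations. All three theorems are asymptotic. Their constants depend on $n$, $p$, and the smoothness class, and we have not optimized them or the filter order.
\end{rem}

\section{Motivating Example}

Take the cost $J(\theta)=\theta_1^4+(\theta_1+\theta_2)^4$ of \cite{mnk}, an initial point $\theta_0\ne0$, and $T\ge2$. For $t\ge1$, the first channel of the unfiltered, two-time-scale GESC is
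\[
\theta_1=\hat\theta_1+ar_1\sin\omega t,\qquad
\frac{d}{dt}\hat\theta_1=-\frac{2k}{ar_1}\sin(\omega t)\,J(\theta),
\]
where $r_1\neq0$ is fixed. No choice of $a$ gives an error of smaller order than $\omega^{-1/2}$.

To see this, suppose that the error $e$ on $[1,T]$ is small, and put $e'=e+1/\omega$. Then $J(\theta)\ge c$, and both $\theta_1$ and $J(\theta)$ vary by at most $Ce'$ over a half period. Between two consecutive zeros of the sine, the dither has no net change and $\hat\theta_1$ moves by at least $c/(a\omega)$. Hence $1/(a\omega)\le Ce'$. Between two consecutive extrema the sine integrates to zero, so $\hat\theta_1$ moves by at most $Ce'/(a\omega)\le Ce'$, while the dither moves by $2a|r_1|$. Hence $a\le Ce'$. Multiplying the two inequalities gives $e'\ge c\,\omega^{-1/2}$.

Now let the hardware fix the rate $\omega_{\max}$. By rescaling time, multiplying the model-based vector field by a speed factor is equivalent to dividing $\omega_{\max}$ by that factor. The speeds at which the same arc of the trajectory is followed within $\eps$ are therefore as follows.
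\begin{center}
\begin{tabular}{lll}
\hline
Controller & Error at ratio $\omega$ & Speed at error $\eps$\\
\hline
Unfiltered GESC & at least $c\,\omega^{-1/2}$ & at most $C\omega_{\max}\,\eps^{2}$\\
Filtered GESC, any fixed $r\ge3$ & at most $C\omega^{-r/2}$ & at least $c\,\omega_{\max}\,\eps^{2/r}$\\
Controller of Theorem~\ref{thm:analytic} & at most $e^{-c\omega}$ & at least $c\,\omega_{\max}/\log(1/\eps)$\\
\hline
\end{tabular}
\end{center}
The filtered ESC has a third time scale, with $1\ll\lambda\ll\omega$. For this measure of accuracy, a well-designed intermediate time scale thus raises the attainable speed. Property \eqref{eq:moments} cancels the lag that would otherwise make it costly.

\section{Proof of Main Results}

We first estimate the filter along any sufficiently slow motion. We then close the loop, using the second copy of the filter to show that the actual motion is that slow. The lower bounds and the analytic case follow.

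\subsection{The Filter Rejects the Dither Harmonics}

Let $\mathcal F$ be the finite set of frequencies of the products $m_\alpha s^\beta$ in \eqref{eq:demod}, written as sums of complex exponentials. For either choice of $\mu$,
\begin{equation}\label{eq:mass}
\int|K_\lambda(t-u)|\,d\mu(u)\le C,
\end{equation}
because $K$ decays exponentially and $\lambda t_s\le C$.

\begin{lem}\label{lem:osc}
Let $1\le\ell\le r$, and let $G$ be a $C^\ell$ function on a Euclidean space with $\norm{G}_{C^\ell}\le C$. Let $X$ be a $C^q$ curve in that space, defined on $(-\infty,t]$, with $\Vert X^{(j)}\Vert\le C\lambda^{j-1}$ for $1\le j\le q$. Put $f(u)=K_\lambda(t-u)\chi_1(u)G(X(u))$ for $u\le t$, and $f(u)=0$ for $u>t$. Then, for $\nu\in\mathcal F$,
\[
\Big|\int e^{i\nu\omega u}f\,d\mu-\mathbf 1_{\{\nu=0\}}\int f\,du\Big|\le C\omega^{-\ell}.
\]
\end{lem}

\begin{proof}
Convolve $G$, at scale $1/\omega$, with a compactly supported smooth kernel of integral one whose moments of orders $1,\dots,r$ vanish. The result $G_\omega$ satisfies
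\[
|G-G_\omega|\le C\omega^{-\ell},\qquad \norm{G_\omega}_{C^i}\le C\omega^{\max\{i-\ell,0\}} .
\]
By \eqref{eq:mass}, replacing $G$ by $G_\omega$ changes both integrals by at most $C\omega^{-\ell}$. Let $f_\omega$ be the resulting integrand. It is a compactly supported $C^q$ function on $\R$, since $K$ vanishes with $q$ derivatives at $0$.

In the $j$th derivative of $G_\omega\circ X$, an $i$th derivative of $G_\omega$ multiplies $i$ derivatives of $X$ whose orders sum to $j$. Since $\lambda\le\omega$, it follows that
\[
\big|(G_\omega\circ X)^{(j)}\big|\le C\sum_{i=0}^{j}\omega^{\max\{i-\ell,0\}}\lambda^{j-i}\le C\big(\lambda^j+\omega^{j-\ell}\big).
\]
We also have $\Vert K_\lambda^{(j)}\Vert_{L^1}\le C\lambda^j$. The Leibniz rule and the choice of $q$ now give
\[
\big\Vert f_\omega^{(q)}\big\Vert_{L^1}\le C\big(\lambda^q+\omega^{q-\ell}\big)\le C\omega^{q-\ell}.
\]
Integrating by parts $q$ times, we obtain for every $\nu'\ne0$
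\begin{equation}\label{eq:ibp}
\Big|\int e^{i\nu'\omega u}f_\omega\,du\Big|\le C|\nu'|^{-q}\omega^{-\ell}.
\end{equation}
This proves the lemma for Lebesgue measure. For sampled measurement, Poisson summation gives
\[
\int e^{i\nu\omega u}f_\omega\,d\mu=\sum_{l\in\mathbb Z}\int e^{i(\nu+l\Lambda)\omega u}f_\omega\,du .
\]
By the choice of $\Lambda$, we have $|\nu+l\Lambda|\ge c(1+|l|)$ unless $\nu=l=0$. Summing \eqref{eq:ibp} over $l$ completes the proof.
\end{proof}

\begin{lem}\label{lem:loop}
Let $J$ have $C^r$ norm at most $L$ on the unit neighborhood of $EB$. For all large $\omega$, and for as long as $\hat x$ remains in $B$,
\begin{equation}\label{eq:loop}
\big\Vert\hat x^{(j)}\big\Vert\le C\lambda^{j-1}\quad(1\le j\le q),\qquad
\big\Vert v-K_\lambda*\big(\chi_1\D J(\hat\theta)\big)\big\Vert\le C\eps .
\end{equation}
The constants do not depend on the length of the time interval.
\end{lem}

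\begin{proof}
Multiplying $J$ by a cutoff that equals $1$ near $EB$, we may assume that $\norm{J}_{C^r(\R^n)}\le C$. Put $M=1+\norm{K}_{L^1}\sup\norm{\D J}$. Suppose that $\hat x\in B$ and $\norm{v}\le M$ up to time $t$. Since $\hat d=K_\lambda*v$, we have $\Vert\hat d^{(j)}\Vert\le C\lambda^j$ for $0\le j\le q$. Differentiating the equation for $\hat x$ repeatedly gives the first bound in \eqref{eq:loop} by induction on $j$.

Next, Taylor's theorem gives
\[
J(\hat\theta+as)=\sum_{|\beta|\le p}a^{|\beta|}\frac{s^\beta}{\beta!}\,\partial^\beta J(\hat\theta)+O(a^{p+1}).
\]
Insert this into the formula for $v_\alpha$. By \eqref{eq:mass}, the remainder and the noise contribute at most $Ca^{-p}(a^{p+1}+\omega^{-r})\le C\eps$.

By \eqref{eq:demod}, $m_\alpha s^\beta/\beta!$ equals $\delta_{\alpha\beta}$ plus finitely many exponentials of nonzero frequency. Apply Lemma~\ref{lem:osc} with $G=\partial^\beta J$, $\ell=r-|\beta|$, and $X=\hat\theta$. The term with index $\beta$ then equals $\delta_{\alpha\beta}\,K_\lambda*(\chi_1\partial^\alpha J(\hat\theta))$, up to an error of at most
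\[
Ca^{|\beta|-|\alpha|}\omega^{|\beta|-r}\le Ca^{-p}\omega^{-r}(a\omega)^{|\beta|}\le C\eps .
\]
Since $m_\alpha$ has mean zero, Lemma~\ref{lem:osc} with $G=b$, $\ell=r$, and $X(u)=u$ bounds the contribution of the drift by $Ca^{-p}\omega^{-r}=C\eps$. This proves the second bound in \eqref{eq:loop} up to time $t$.

That bound implies $\norm{v}\le M-1+C\eps<M$ for large $\omega$. The signal $v$ is continuous and starts at zero, so it cannot reach norm $M$ while $\hat x\in B$. The supposition on $v$ therefore holds automatically.
\end{proof}

\subsection{The Filtered ESC Follows the Model-Based ESC}

We prove part 1 of Theorem~\ref{thm:upper}. All estimates hold for as long as $\hat x\in B$. Put $\K=K_\lambda*K_\lambda$, which also has the moments \eqref{eq:moments}. By Taylor's theorem, for $0\le\ell\le r$ and $g\in C^\ell$,
\begin{equation}\label{eq:lag}
\norm{(\K*g-g)(t)}\le C\lambda^{-\ell}\sup_{u\le t}\big\Vert g^{(\ell)}(u)\big\Vert .
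\end{equation}
For $t\ge0$, write
\[
\frac{d}{dt}\hat x=\chi\,\big(h_J(\hat x)+\rho\big),\qquad \rho=H(\hat x,\hat d)-H\big(\hat x,\D J(\hat\theta)\big).
\]
Lemma~\ref{lem:loop} gives $\hat d=\K*(\chi_1\D J(\hat\theta))+O(\eps)$. It also shows that $\chi_1\D J(\hat\theta)$ has a bounded derivative. Hence \eqref{eq:lag} with $\ell=1$, together with $\eps\le1/\lambda$, yields the rough bound
\begin{equation}\label{eq:rough}
\norm{\rho}\le C/\lambda .
\end{equation}

To sharpen it, put $e=\hat x-z$, and let $\bar e(t)$ and $\bar\rho(t)$ be the suprema of $\norm{e}$ and $\norm{\rho}$ over $[0,t]$. Split
\[
\chi_1\D J(\hat\theta)=g+f,\qquad g=\chi_1\D J(\vartheta).
\]
The function $g$ has $r-p$ bounded derivatives, so $\norm{\K*g-g}\le C\lambda^{-(r-p)}=C\eps$. The function $f$ vanishes for $t\le0$. Since $J\in C^{p+2}$, it satisfies
\[
\Vert\dot f\Vert\le C(\norm{e}+\norm{\dot e})\le C(\bar e+\bar\rho).
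\]
Applying \eqref{eq:lag} to $f$ with $\ell=1$, we obtain
\begin{equation}\label{eq:gain}
\bar\rho\le C\eps+C\lambda^{-1}(\bar e+\bar\rho).
\end{equation}
On $[0,T]$, Gr\"onwall's inequality gives $\bar e\le C\bar\rho$. For large $\omega$, the last term of \eqref{eq:gain} can then be absorbed on the left, so $\bar\rho\le C\eps$ and $\bar e\le C\eps$. In particular, $\hat x$ cannot reach the boundary of $B$ before time $T$.

It remains to bound the derivatives. We now know that $\norm{v-K_\lambda*g}\le C\eps$, and
\[
\hat d-g=K_\lambda*(v-K_\lambda*g)+(\K*g-g).
\]
For $0\le j\le r-p$, apply \eqref{eq:lag} to $g^{(j)}$ with $\ell=r-p-j$. This gives $\Vert(\hat d-g)^{(j)}\Vert\le C\eps\lambda^j\le C$. Now differentiate
\[
\dot e=\chi\,\big(H(\hat x,\hat d)-H(z,g)\big)
\]
$j$ times. By induction, all derivatives that appear on the right are bounded, and $\Vert e^{(j+1)}\Vert\le C\eps\lambda^j$. The $j$th derivative of the dither is $O(\eps\omega^j)$, so the second estimate in \eqref{eq:main} follows.

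Finally, $\Vert\theta^{(r)}\Vert\le C(\lambda^{r-1}+\eps\omega^r)$ by Lemma~\ref{lem:loop}. Here $\eps\omega^r=\eps^{-p}$. Also $\lambda^{r-1}\le\eps^{-p}$, because $p(r-p)-(r-1)=(p-1)(r-p-1)\ge0$. \qed

\subsection{The Filtered ESC Is Practically Stable}

Part 2 uses the Lyapunov argument of \cite{mnk}. Take $x^*=0$ and, without loss of generality, $c_2\le c_1$. The converse Lyapunov theorem \cite{lsw} provides a smooth $V$ and class $\mathcal K_\infty$ functions $\alpha_1,\alpha_2,\alpha_3$ such that
\[
\alpha_1(\norm{x})\le V(x)\le\alpha_2(\norm{x}),\qquad \nabla V(x)\cdot h_J(x)\le-\alpha_3(\norm{x}).
\]
Let $B$ contain the unit neighborhood of $\{V\le\alpha_2(c_1)\}$, and enlarge $L$ to bound $J$ as in Lemma~\ref{lem:loop}. The estimate \eqref{eq:rough} does not depend on the horizon. For large $\omega$ it gives
\[
\frac{d}{dt}V(\hat x)\le-\tfrac12\chi(t)\,\alpha_3\big(\alpha_2^{-1}(V(\hat x))\big)
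\quad\text{whenever}\quad\alpha_1(c_2)\le V(\hat x)\le\alpha_2(c_1).
\]
Thus $\hat x$ never leaves $B$. By the comparison lemma,
\[
V(\hat x(t))\le\max\Big\{\beta_0\Big(V(x_0),\int_0^t\chi\Big),\ \alpha_1(c_2)\Big\},
\]
where $\beta_0\in\mathcal{KL}$ depends only on $\alpha_2$ and $\alpha_3$. This proves part 2.

For part 3, keep this $B$. The horizon entered the proof of part 1 only through the bound $\bar e\le C\bar\rho$, so it suffices to prove that bound for all time. Let $P\succ0$ solve the Lyapunov equation for the Jacobian at $0$. On a small ellipsoid $\mathcal E=\{x:\norm{x}_P\le c\}$, the field $h_J$ is contracting in the norm $\norm{x}_P=(x^\top Px)^{1/2}$. By GAS, there is $T_1\ge1$ after which every reference trajectory with $\norm{x_0}\le c_1$ stays in $\frac12\mathcal E$.

Gr\"onwall's inequality gives $\bar e\le C\bar\rho$ up to time $T_1$. After $T_1$, and while $\hat x\in\mathcal E$,
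\[
\frac{d}{dt}\norm{e}_P\le-c\norm{e}_P+C\norm{\rho}
\]
almost everywhere, so the bound persists with a constant independent of time. By \eqref{eq:rough}, $\bar e\le C/\lambda$. For large $\omega$, the state $\hat x$ is therefore in $\mathcal E$ at time $T_1$ and never leaves it. \qed

\subsection{No Deterministic Controller Is More Accurate}

We prove Theorem~\ref{thm:lower} by constructing a second cost that produces the same measurements as $J_0$ but a different reference trajectory.

By Assumption~\ref{as:nd}, there are $t^*\in[0,T]$ and $c_*>0$ such that
\begin{equation}\label{eq:sep}
\norm{\vartheta_\kappa(t^*)-\vartheta_0(t^*)}\ge2c_*\kappa\quad\text{for all small }\kappa>0 .
\end{equation}
Fix $A=3/c_*$. Let $c_0\in(0,1)$ be small, to be chosen after $A$. The constants $C$ below do not depend on $c_0$. Suppose that a controller has accuracy $\eps$, where $\eps$ equals $c_0\omega^{-r/(p+1)}$, $c_0U^{-1/p}$, or $c_0\delta^{1/(p+1)}$, according to the case. We derive a contradiction.

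In case (A), define $\omega\ge1$ by $\eps\omega^r=U$. In case (N), put $\omega=1$. In every case,
\begin{equation}\label{eq:small}
\eps\le c_0,\qquad(\eps\omega)^{p+1}\le\eps^{p+1}\omega^r\le c_0 .
\end{equation}

Let $\theta(t)$ be a run with the cost $J_0$ and no noise. Choose a compact interval $I'\subset I$ whose interior contains all times at which $\vartheta_0\in\supp\psi$. If $c_0$ is small, then $\theta(t)\in\supp\psi$ only for $t\in I'$. Moreover, for $t\in I'$, the segment from $\vartheta_0(t)$ to $\theta(t)$ lies in a fixed compact subset of $\mathcal U$. Put $S(t)=\sigma(\theta(t))$ and $Z(t)=\zeta(\theta(t))$ on $I'$, so that $|S(t)-t|+|Z(t)|\le C\eps$.

We claim that, in cases (S) and (A), there is $G\in C^r(\R)$ such that
\begin{equation}\label{eq:G}
G(S(t))=Z(t)^p\ \text{ at every measurement time }t\in I',\qquad
|G^{(j)}|\le C\eps^p\omega^j\quad(0\le j\le r).
\end{equation}
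Fix $\phi\in C_c^\infty(-1,1)$ with $\phi=1$ near $0$.

\paragraph{Sampling.} Since $\eps\omega$ is small, the values $S(t_i)$ at the measurement times $t_i\in I'$ are at least $1/(2\omega)$ apart. The function
\[
G(u)=\sum_iZ(t_i)^p\,\phi\big(4\omega(u-S(t_i))\big)
\]
is a sum of terms with disjoint supports, and it satisfies \eqref{eq:G}.

\paragraph{Actuation.} The deviation $u=\theta-\vartheta_0$ satisfies $\norm{u}\le\eps$ and $\Vert u^{(r)}\Vert\le U+C\le C\eps\omega^r$. The Landau--Kolmogorov inequality on $I'$ gives $\Vert u^{(j)}\Vert\le C\eps\omega^j$ for $0\le j\le r$. For a smooth function $f$ on $\mathcal U$,
\[
f(\theta)-f(\vartheta_0)=u\cdot\int_0^1\nabla f(\vartheta_0+\tau u)\,d\tau .
\]
Since $\eps\omega\le1$, the $j$th time derivative of this difference is also at most $C\eps\omega^j$. Taking $f=\zeta$ and $f=\sigma$ yields
\[
|Z^{(j)}|\le C\eps\omega^j,\qquad |\dot S-1|\le\tfrac12,\qquad |S^{(j)}|\le C\omega^{j-1}\quad(1\le j\le r).
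\]
Thus $S$ is invertible, and its inverse has derivatives bounded by $C\omega^{j-1}$. The function $G=Z^p\circ S^{-1}$ satisfies \eqref{eq:G} on $S(I')$. Extend it past each endpoint $u_0$ by its Taylor polynomial of degree $r$ multiplied by $\phi(\omega(u-u_0))$. This preserves the bounds and proves the claim.

\paragraph{The second cost.} In case (N), put $G=0$. In all cases, let
\[
\kappa=A\eps,\qquad F=\kappa\,\psi\,\big(\zeta^p-G\circ\sigma\big),\qquad J_1=J_0+F .
\]
By \eqref{eq:small} and \eqref{eq:G}, we have $\norm{F}_{C^r}\le CA(\eps+\eps^{p+1}\omega^r)\le CAc_0$. Hence $J_1\in\mathcal J$ for small $c_0$.

In cases (S) and (A), $F$ vanishes at every measured point. In case (N), $|F(\theta(t))|\le CA\eps^{p+1}\le\delta$, so the noise $w(t)=-F(\theta(t))$ is admissible. In every case, $\theta$ is also a run for $J_1$. The reference trajectory $\tilde\vartheta$ of $J_1$ is therefore within $2\eps$ of $\vartheta_0$.

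On the other hand, $J_1$ differs from $J_0+\kappa\psi\zeta^p$ by at most $C\kappa(\eps\omega)^p$ in $C^p$. The two vector fields then differ uniformly by at most $C\kappa(\eps\omega)^p$ on the relevant ball. By Gr\"onwall's inequality and \eqref{eq:small},
\[
\Vert\tilde\vartheta-\vartheta_\kappa\Vert\le C\kappa(\eps\omega)^p\le c_*\kappa
\]
for small $c_0$. With \eqref{eq:sep}, this gives $\Vert\tilde\vartheta(t^*)-\vartheta_0(t^*)\Vert\ge c_*\kappa=3\eps$, a contradiction. \qed

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
The filtered GESC commutes with translations of $\theta$. The upper bound therefore follows from part 3 of Theorem~\ref{thm:upper} with $p=1$ and $c_1=1$, after rescaling $\omega$ by a constant.

For the lower bound, suppose that the estimate holds with $c_2=c_0\omega^{-r/2}$ and $c_0$ small. A run with $\theta^*=0$ and $b=0$ has $\norm{\theta(t)}\le c_2$ for all $t$. Let $t_i$ be its measurement times. Now take $\theta^*=(3c_2,0,\dots,0)$ and
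\[
b(t)=\sum_i\Big(3c_2\,\theta_1(t_i)-\tfrac92c_2^2\Big)\,\phi\big(2\omega(t-t_i)\big).
\]
Then $\norm{b}_{C^r}\le Cc_2^2\omega^r\le1$, and every measured value is unchanged. The same input is thus a run for the new problem. It stays at distance at least $2c_2$ from $\theta^*$ forever, which contradicts the assumed estimate.
\end{proof}

\subsection{Analytic Costs Need Only Logarithmic Separation}

Write $D(t_0,R)$ for the closed complex disc with center $t_0$ and radius $R$. We use the following consequence of Hermite's remainder formula. Suppose that $f$ is holomorphic on $D(t_0,R)$ with $|f|\le L$, and let $f_N$ be its interpolating polynomial at $N$ distinct points $t_i\in[t_0,t_0+\Delta]$, where $\Delta<R$. Then, inside the disc,
\begin{equation}\label{eq:hermite}
|f(t)-f_N(t)|\le\frac{LR}{R-|t-t_0|}\left(\frac{\max_i|t-t_i|}{R-\Delta}\right)^N .
\end{equation}

The fields $h_J$ with $J\in\mathcal A$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $B$. Hence there is $R>0$ such that, for each $t_0\in[0,T]$, the solution $z$ extends to $D(t_0,R)$ and stays within $\varrho/4$ of $z(t_0)$ there.

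Divide $[0,T]$ into blocks of equal length $\Delta$, with $5\Delta/(R-\Delta)\le e^{-8}$. Fix a set $\Sigma$ in the unit ball of $\R^n$ that is unisolvent for polynomials of degree at most $p+2$, and let $(\mathsf L_\sigma)_{\sigma\in\Sigma}$ be its Lagrange basis. The constants $C$ and the threshold $a_0$ in the next paragraph do not depend on $\Delta$.

\paragraph{One pass.} A pass on the block $I=[t_0,t_0+\Delta]$ starts from an amplitude $a\le a_0$, a polynomial path $\varphi$ with real coefficients, and a state $\xi_0$ such that
\begin{equation}\label{eq:inv}
\norm{\varphi-\vartheta}\le a\ \text{ on }D(t_0,3\Delta),\qquad
\norm{\xi_0-z(t_0)}\le C_0\,t_0\,e^{C_0t_0}a^3 .
\end{equation}
The constant $C_0$ is fixed below. The pass has three steps.

\emph{Probe.} For each $\sigma\in\Sigma$, measure $J(\varphi(t)+a\sigma)$ at $N=\lceil(p+3)\log_2(1/a)\rceil$ distinct values $t\in I$, and let $Y_\sigma$ be the interpolating polynomial. If $a_0\le\varrho/4$, the measured function is holomorphic and bounded by $L$ on $D(t_0,3\Delta)$. By \eqref{eq:hermite}, its interpolation error on $I$ is at most $2L\,2^{-N}\le2La^{p+3}$.

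\emph{Reconstruct.} Form the local model
\[
\hat J_t(\theta)=\sum_{\sigma\in\Sigma}Y_\sigma(t)\,\mathsf L_\sigma\Big(\frac{\theta-\varphi(t)}{a}\Big).
\]
Interpolation on $\Sigma$ reproduces the Taylor polynomial of $J$ of degree $p+2$ at $\varphi(t)$. The Taylor remainder and the errors in $Y_\sigma$ are both $O(a^{p+3})$. Therefore
\[
\big\Vert\D\hat J_t(\theta)-\D J(\theta)\big\Vert\le Ca^3\qquad\text{for }t\in I,\ \norm{\theta-\varphi(t)}\le2a .
\]
Solve $\dot\xi=H(\xi,\D\hat J_t(E\xi))$ on $I$ with $\xi(t_0)=\xi_0$. While $\norm{\xi-z}\le a$, we have $\Vert\dot\xi-\dot z\Vert\le C_0\norm{\xi-z}+C_0a^3$ for a constant $C_0$ that depends only on $H$, $\Sigma$, and $\mathcal A$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:xi}
\norm{\xi(t)-z(t)}\le C_0\,t\,e^{C_0t}a^3 .
\end{equation}
The right side is less than $a$ if $a_0$ is small, so \eqref{eq:xi} holds on all of $I$.

\emph{Predict.} Let $\varphi^+$ be the polynomial that interpolates $E\xi$ at $l+1$ equally spaced points of $I$, endpoints included, where $l=\lfloor\frac14\ln(1/a)\rfloor\ge1$. On $D(t_0,4\Delta)$, the moduli of the Lagrange polynomials for these points sum to at most
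\[
\sum_{i=0}^{l}\frac{(5\Delta)^l}{(\Delta/l)^l\,i!\,(l-i)!}=\frac{(10\,l)^l}{l!}\le(10e)^l\le\frac1a .
\]
By \eqref{eq:hermite}, the interpolant of the exact $\vartheta$ has error at most $Ce^{-8(l+1)}\le Ca^2$ on that disc. Combining this with \eqref{eq:xi} gives, for small $a_0$,
\begin{equation}\label{eq:improve}
\Vert\varphi^+-\vartheta\Vert\le Ca^2\le a^{3/2}\quad\text{on }D(t_0,4\Delta).
\end{equation}
By \eqref{eq:xi} and \eqref{eq:improve}, the pair $(\varphi^+,\xi(t_0+\Delta))$ satisfies \eqref{eq:inv} on the next block, with the same $a$.

\paragraph{The controller.} Fix $\Delta$ so small that the constant path $\theta_0$ is within $a_0$ of $\vartheta$ on $D(0,3\Delta)$. Let the final amplitude be $a=e^{-c\omega}$, with $c$ small.

During $[-1,0)$, repeat the pass on the first block, always with $\xi_0=x_0$. Use the amplitudes $a_i=a_0^{(3/2)^i}$ for as long as $a_i>a$, and start each pass from the path produced by the previous one. This is justified by \eqref{eq:improve}. Since $J$ is static, $t$ is only a label in these passes, and the measurements can be taken in advance. Their number is at most $C\sum_{a_i>a}\ln(1/a_i)\le Cc\,\omega$, so they fit into $[-1,0)$ when $c$ is small. At $t=0$ the controller holds a path satisfying \eqref{eq:inv} with amplitude $a$.

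From $t=0$ on, run one pass per block in real time. Apply the input $\varphi(t)+a\sigma(t)$, where $\sigma(t)$ stays in the unit ball and visits the points of $\Sigma$ cyclically at the sampling instants. Each point is visited at least $(\Delta\omega-1)/|\Sigma|-1$ times in a block, which exceeds $N$ for small $c$ and large $\omega$. By induction, \eqref{eq:inv} holds on every block, so $\norm{\theta-\vartheta}\le2e^{-c\omega}$ on $[0,T]$. Decreasing $c$ proves part 1 of Theorem~\ref{thm:analytic}.

\paragraph{The lower bound.} Suppose that a controller satisfying (S) has accuracy $\eps$ for the GESC. A run with $J_0$ measures at $N\le(T+1)\omega+1$ points $\theta(t_i)$. Put $\ell(\theta)=\nabla J_0(\theta_0)\cdot\theta$. The set $\ell(\vartheta_0([0,T]))$ is a nondegenerate interval. Let $Q$ be a real polynomial of degree $N+1$ that vanishes at $\ell(\theta_0)$ and at every $\ell(\theta(t_i))$, and whose maximum modulus on that interval is $1$.

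Bernstein's bound on the growth of polynomials gives $|Q\circ\ell|\le C_1^{N+1}$ on $\Omega$, with $C_1$ independent of $N$. Put $F=\eta\,C_1^{-N-1}Q\circ\ell$. Then $J_0+F\in\mathcal A$, and this cost produces the same measurements. The two reference trajectories thus differ by at most $2\eps$.

Subtract their integral equations and use that $\nabla(J_0+F)$ is uniformly Lipschitz on $EB$. This gives
\[
\Big\Vert\int_0^t\nabla F(\vartheta_0)\,du\Big\Vert\le C\eps\qquad\text{for }t\in[0,T].
\]
Since $F(\theta_0)=0$ and $\vartheta_0$ is smooth, an integration by parts yields
\[
|F(\vartheta_0(t))|=\Big|\int_0^t\nabla F(\vartheta_0)\cdot\dot\vartheta_0\,du\Big|\le C\eps .
\]
The maximum of the left side is $\eta\,C_1^{-N-1}$. Hence $\eps\ge e^{-C\omega}$. \qed

\section{Conclusions}

For deterministic extremum seeking on static $C^r$ costs, with $r\ge p+2$ and a nondegenerate model-based ESC of order $p$, following the model-based trajectory within $\eps$ takes a time-scale ratio of order exactly $\eps^{-(p+1)/r}$. The classical dither and demodulator attain this order once they are combined with a suitable linear filter and a smaller amplitude. The resulting ESC is practically stable, with a single tuning parameter, whenever the model-based ESC is GAS. For analytic data and finite horizons, a logarithmic ratio suffices, and the gradient ESC needs it. Our results do not cover randomized controllers or plants with dynamics, and they do not give the dependence of the constants on the dimension.

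\end{document}
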